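# Convex-Concave Min-Max Stackelberg Games: A Correction and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Goktas, Prakash, and Greenwald state that two stochastic gradient methods find approximate Stackelberg equilibria of convex-concave min-max games with coupled constraints in polynomial time. We show that this theorem is false as stated: both methods can stall far from equilibrium, even with exact gradients. We then give a short, self-contained proof that modified versions of the methods attain all four claimed complexity bounds, under the original assumptions on the game. The proof applies stochastic gradient descent to a local average of the leader's loss, and never measures the distance to the follower's set of solutions.

## 1 Introduction

In a zero-sum Markov Stackelberg game, a leader and a follower act in turn at every state, and the leader's move restricts the moves open to the follower. Once the policies are parameterized, finding an equilibrium becomes a problem of the form

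$$\min_{x\in\mathcal X}V(x),\qquad V(x)\doteq\max\{f(x,y): y\in\mathcal Y,\ g(x,y)\ge 0\}. \tag{1}$$

Goktas and Greenwald [9] studied (1) with exact gradients, and Goktas, Prakash, and Greenwald [10] with noisy ones. In [10], the leader steps against the $x$-gradient of the follower's Lagrangian, evaluated at a $\delta$-saddle point. That point comes either from an inner loop of stochastic gradient descent ascent (SGDA) or from an oracle. The main theorem [10, Theorem 3.1] asserts that the averaged iterates form an $(\varepsilon+\delta,\delta)$-Stackelberg equilibrium in expectation after the following numbers of gradient evaluations.

| | $V$ convex | $V$ strongly convex |
|---|---|---|
| Nested SGDA | $\tilde O(\varepsilon^{-2}\delta^{-2})$ | $\tilde O(\varepsilon^{-1}\delta^{-2})$ |
| Saddle-point-oracle SGD | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\varepsilon^{-1})$ |

The argument in [10] combines a subdifferential envelope theorem, an appeal to metric subregularity, and an external convergence theorem for SGDA.

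**Contributions.** The theorem cannot be proved as printed, because it is false (Examples 1 and 2). We prove a corrected version (Theorem 3.1) with the same assumptions on the game, the same equilibrium notion, and all four bounds in the table. It departs from the printed statement in three ways.

1. The leader queries randomly perturbed points, iterates are averaged uniformly, and the follower responds once more to the leader's final action. The strongly convex case uses step sizes of order $1/t$, as the proof in [10] also does.
2. The nested method builds the leader's step from the *value* found by the inner loop. Its bound carries a factor $n^2/\rho^2$, where $n$ and $\rho$ are the dimension and inradius of $\mathcal X$.
3. The oracle method keeps the Lagrangian gradient, but asks for a finer saddle-point tolerance. This tolerance is a power of $\varepsilon+\delta$ whose exponent depends on the size of the follower's problem.

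Beyond elementary convexity and probability, the proof uses only Lagrangian duality and the divergence theorem. One regret inequality serves both loops. The techniques we borrow are credited in Appendix A, and the proofs are in Appendix B.

## 2 Preliminaries

**Notation.** Norms are Euclidean, $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, and $a_-\doteq\min(a,0)$ componentwise. For a random variable or vector $A$, put $\|A\|_{L^2}\doteq(\mathbb E\|A\|^2)^{1/2}$. We write $u\sim\mathbb B$ and $u\sim\mathbb S$ for a uniform point of the unit ball and the unit sphere of $\mathbb R^n$. Constants in $O(\cdot)$ depend only on the game and its noise level, and $\tilde O(\cdot)$ also hides logarithms.

**Mathematical Concepts.** A function $V$ is $\mu$-strongly convex if $V-\frac\mu2\|\cdot\|^2$ is convex. We use two standard facts.

*Duality* [15, Theorem 28.2]. Let $\phi,\psi_1,\dots,\psi_d$ be continuous and concave on a compact convex set $\mathcal Y$, with $\psi(y)>0$ for some $y\in\mathcal Y$. Then some $\lambda^*\ge0$ satisfies $\max_{\mathcal Y}(\phi+\langle\lambda^*,\psi\rangle)=\max\{\phi(y):y\in\mathcal Y,\ \psi(y)\ge0\}$.

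*Smoothing* (see [8]). If $V$ is Lipschitz near $x+r\mathbb B$, then $W(x)\doteq\mathbb E_{u\sim\mathbb B}V(x+ru)$ is differentiable at $x$, and the divergence theorem gives

$$\nabla W(x)=\mathbb E_{u\sim\mathbb B}\nabla V(x+ru)=\frac nr\,\mathbb E_{u\sim\mathbb S}\big[V(x+ru)\,u\big]. \tag{2}$$

## 3 Stochastic Min-Max Optimization with Coupled Constraints

A **min-max Stackelberg game** consists of action spaces $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$, an objective $f$, and a coupling constraint $g$ with values in $\mathbb R^d$. Its **marginal function** is the function $V$ in (1), and $V^*\doteq\min_{\mathcal X}V$.

**Stackelberg Equilibrium.** As in [10], a pair $(x,y)\in\mathcal X\times\mathcal Y$ is an **$(\varepsilon,\delta)$-Stackelberg equilibrium** (SE) if

$$\|g(x,y)_-\|\le\delta\qquad\text{and}\qquad V(x)-\delta\le f(x,y)\le V^*+\varepsilon .$$

A random pair is one *in expectation* if these inequalities hold between the expectations of their terms. Note that an $(\varepsilon+\delta,\delta)$-SE has $V(x)\le V^*+\varepsilon+2\delta$.

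**Convex-Concave Games.** We collect the hypotheses of [10, Theorem 3.1].

**Assumption 1.**

1. $\mathcal X$ and $\mathcal Y$ are non-empty, compact, and convex.
2. $V$ is convex, and $f$ and $g$ are concave in $y$.
3. $f$ and $g$ have Lipschitz gradients.
4. (Slater's condition) For each $x\in\mathcal X$, some $y\in\mathcal Y$ has $g(x,y)>0$.
5. A *gradient evaluation* at $(x,y)\in\mathcal X\times\mathcal Y$ returns fresh unbiased estimates $\widehat{\nabla f},\hat g,\widehat{\nabla g}$ of $\nabla f,g,\nabla g$, with uniformly bounded second moments.

The definition in [10] also asks that the follower's feasible set be convex and vary continuously with $x$. This follows from parts 1–4 [9, Section 3].

**Computation.** Fix $\Delta\ge\max\{1,\max f-\min f\}$, with extrema over $\mathcal X\times\mathcal Y$. By compactness, the Slater margin $\gamma\doteq\min_x\max_y\min_i g_i(x,y)$ is positive. Put

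$$K\doteq\Delta/\gamma,\qquad\Lambda\doteq\{\lambda\in\mathbb R^d_+:\|\lambda\|\le K+1\},\qquad\mathcal Z\doteq\mathcal Y\times\Lambda .$$

The **Lagrangian** and the **gap** of $z=(y,\lambda)\in\mathcal Z$ are

$$\ell(x,y,\lambda)\doteq f(x,y)+\langle\lambda,g(x,y)\rangle,\qquad \operatorname{gap}(x,z)\doteq\max_{y'\in\mathcal Y}\ell(x,y',\lambda)-\min_{\lambda'\in\Lambda}\ell(x,y,\lambda').$$

A **$\kappa$-saddle-point oracle** is a measurable map $z:\mathcal X\to\mathcal Z$ with $\operatorname{gap}(x,z(x))\le\kappa$ for all $x$. The map may change between calls, depending on the past and on the oracle's own randomness.

**Counterexamples.** Both algorithms of [10] use the update $x\leftarrow\Pi_{\mathcal X}[x-\eta\,\widehat{\nabla_x\ell}(x,z)]$. The following games satisfy Assumption 1 with noiseless gradients.

**Example 1 (Both algorithms can stall).** Let $\mathcal X=[-1,1]$, $\mathcal Y=[-1,1]^2$, and

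$$f=\tfrac12x^2+xy_1+y_2,\qquad g=\big(x(1-y_1)-y_2,\ -x(1-y_1)-y_2\big).$$

The point $y=(1,-1)$ is always strictly feasible. The first constraint gives $f\le\frac12x^2+x$, with equality at the feasible point $y=(1,0)$. So $V(x)=\frac12x^2+x$ is strongly convex, and $V^*=-\frac12$. The Lagrangian is

$$\ell=\tfrac12x^2+xy_1+(\lambda_1-\lambda_2)\,x(1-y_1)+(1-\lambda_1-\lambda_2)\,y_2 .$$

All its partial derivatives vanish at $x=0$, $y=(0,0)$, $\lambda=(\frac12,\frac12)$. This $(y,\lambda)$ is thus an exact saddle point at $x=0$. It is a legal answer for the oracle and a legal initialization for the inner loop.

Started there, neither algorithm moves, whatever its step sizes. Since $V(0)-V^*=\frac12$, all four claims in the table fail when $\varepsilon+2\delta<\frac12$. The faulty step is the envelope theorem [9, Theorem 4.1]: here $\nabla_x\ell=0$, whereas $V'(0)=1$. The same mechanism appears in [4, Example 2.7].

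**Example 2 (Tolerance $\delta$ is too coarse).** Let $\mathcal X=[0,1]$, $\mathcal Y=[-1,1]$, $f=x^4-(y-x)^2$, and $g\equiv1$, so that $V=x^4$. A $\delta$-saddle-point oracle may return $(x-\sqrt\delta,0)$, where $\nabla_x\ell=4x^3-2\sqrt\delta$. The leader then runs gradient descent on $x^4-2\sqrt\delta\,x$. From every starting point, its loss $V$ tends to $(\delta/4)^{2/3}$. This exceeds $\varepsilon+2\delta$ when $\varepsilon=\delta$ is small.

**Algorithms.** We first normalize the game. Passing to the affine hull of $\mathcal X$ and translating, we may assume that $\rho\mathbb B\subset\operatorname{int}\mathcal X$ for some $\rho>0$, and that $0\in\mathcal Y$. (If $\mathcal X$ is a point, only the last step of Algorithm 1 is needed.) Subtracting a constant from $f$, we may assume $f(0,0)=0$, so that $|V|\le\Delta$. The algorithms need not know this constant.

Let $D$ bound the diameters of $\mathcal X$ and $\mathcal Z$. For $0<r<\rho$, put $\mathcal X_r\doteq(1-r/\rho)\mathcal X$. Then $\mathcal X_r+r\mathbb B\subset\operatorname{int}\mathcal X$, where the convex function $V$ is locally Lipschitz. Hence (2) holds on $\mathcal X_r$.

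*The inner loop.* $\operatorname{SGDA}(x,N)$ starts at any $z_1\in\mathcal Z$, iterates

$$z_{s+1}=\Pi_{\mathcal Z}\Big[z_s-\frac{D}{\sigma\sqrt s}\,\hat h_s\Big],$$

and returns the mean of $z_1,\dots,z_N$. Here $\hat h_s$ is the estimate of $(-\nabla_y\ell,\nabla_\lambda\ell)(x,z_s)$ given by one gradient evaluation, and $\sigma^2$ bounds its second moment.

*Value estimates.* For $j\ge0$, compute $(y,\lambda)=\operatorname{SGDA}(x,2^j)$. Let $v_j(x)$ be the mean of $2^j$ independent samples of

$$\big\langle\widehat{\nabla f}(\tau x,\tau y),(x,y)\big\rangle+\langle\lambda,\hat g(x,y)\rangle,\qquad\tau\text{ uniform in }[0,1]. \tag{3}$$

By the fundamental theorem of calculus, (3) has mean $\ell(x,y,\lambda)$. Set $v_{-1}\doteq0$. Given a top level $k$, put $p_j\doteq2^{-j}/\sum_{i=0}^k2^{-i}$ for $0\le j\le k$.

> **Algorithm 1** (Smoothed nested SGDA / smoothed saddle-point-oracle SGD)
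>
> Start at any $x_1\in\mathcal X_r$. For $t=1,\dots,T$, set $x_{t+1}=\Pi_{\mathcal X_r}[x_t-\eta_tG(x_t)]$, where $G(x)$ is drawn afresh as follows.
>
> - *Nested:* draw $u\sim\mathbb S$ and $J\sim p$ independently, put $x'=x+ru$, and let
> $$G(x)=\frac nr\cdot\frac{v_J(x')-v_{J-1}(x')}{p_J}\;u .$$
> - *Oracle:* draw $u\sim\mathbb B$, put $x'=x+ru$, and let $G(x)=\widehat{\nabla_x\ell}(x',z(x'))$.
>
> Return $\bar x=\frac1T\sum_{t=1}^Tx_t$ and $\bar y$, where $(\bar y,\bar\lambda)=\operatorname{SGDA}(\bar x,N)$ (resp. $z(\bar x)$).

**Theorem 3.1.** *Suppose Assumption 1 holds. Let $\varepsilon,\delta\in[0,1]$ with $\alpha\doteq\varepsilon+\delta>0$. With the parameters given in Appendix B, Algorithm 1 returns an $(\varepsilon+\delta,\delta)$-SE in expectation, at the following cost.*

1. *For $\delta>0$, the nested variant makes $\tilde O(\alpha^{-4}+\delta^{-2})$ gradient evaluations in expectation, or $\tilde O(\alpha^{-3}+\delta^{-2})$ if $V$ is strongly convex.*
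2. *The oracle variant makes $O(\alpha^{-2})$ gradient evaluations and oracle calls, or $\tilde O(\alpha^{-1})$ if $V$ is strongly convex. It may use any $\kappa$-saddle-point oracle with*
$$\kappa\le\min\big\{(c\alpha^2)^{m+d+4},\ \delta/(2K+2)\big\},$$
*where $c>0$ depends only on the game.*

Since $\alpha\ge\max\{\varepsilon,\delta\}$, these bounds imply the four in the table. The hidden constants in the counts are polynomial in $n$, $1/\rho$, $1/\gamma$, $\Delta$, $D$, the second-moment bounds, and, in the strongly convex case, $1/\mu$. The expected counts can be made deterministic (Remark 1).

## 4 Policy Gradient in Markov Stackelberg Games

Let $x$ and $y$ parameterize the policies in a zero-sum Markov Stackelberg game. Let $U(x,y)$ be the expected discounted payoff from the initial state distribution, and let $g(x,y)\ge0$ express the coupling. The policy gradient result [10, Theorem 4.1] is derived by applying the main theorem of [10] to this game. Taking $f=U$ in Theorem 3.1 gives the following.

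**Corollary 4.1.** *Suppose $(\mathcal X,\mathcal Y,U,g)$ satisfies Assumption 1, with one sampled trajectory per gradient evaluation. For $\varepsilon,\delta\in(0,1]$, smoothed nested SGDA finds an $(\varepsilon+\delta,\delta)$-SE of this game in expectation from $\tilde O(\varepsilon^{-2}\delta^{-2})$ trajectories.*

The corollary concerns payoffs averaged over the initial state. We do not claim the state-by-state guarantee of [10]. Assumption 1 must also be checked for the chosen $g$. The aggregated constraint in [10] is an expected negative part, so it does not satisfy Slater's condition.

## References

Theorem numbers for [4], [9], and [10] refer to the arXiv versions.

[1] A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

[2] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021. arXiv:2106.09481.

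[3] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[4] J. Bolte, E. Pauwels, and C. Traoré. The adjoint state method for parametric definable optimization without smoothness or uniqueness. arXiv:2603.26503, 2026.

[5] Q. Cao, S. Zeng, J. Zhang, and Y. Zhou. A single-loop penalty-based algorithm for stochastic minimax optimization with nonlinear coupled constraints. arXiv:2605.01246, 2026.

[6] S. Cui, U. Shanbhag, and F. Yousefian. Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs. arXiv:2104.08406, 2021.

[7] J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2), 2012.

[8] A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

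[9] D. Goktas and A. Greenwald. Convex-concave min-max Stackelberg games. *NeurIPS*, 2021. arXiv:2110.05192.

[10] D. Goktas, A. Prakash, and A. Greenwald. Convex-concave zero-sum Markov Stackelberg games. *NeurIPS*, 2023. arXiv:2401.12437.

[11] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

[12] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM Journal on Optimization*, 19(4), 2009.

[13] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

[14] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

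## Appendix A: Related Work

The model and the nested design are from [9, 10]. We know of no other proof or correction of [10, Theorem 3.1]. The closest method to ours is that of Cui, Shanbhag, and Yousefian [6]. They smooth the leader's objective over balls and solve the lower level inexactly, but they require that level to be strongly monotone, which Assumption 1 does not provide. Cao et al. [5] study stochastic games with coupled constraints and a nonconvex marginal function, and obtain stationarity guarantees.

Bolte, Pauwels, and Traoré [4] observed that the Lagrangian gradient at a primal-dual solution need not be a subgradient of the value function. They prove that it is the gradient almost everywhere for definable data. Example 1 places this phenomenon inside the hypotheses of [10]. Lemma 4 is a quantitative version, for inexact saddle points, of the almost-everywhere envelope formula of Milgrom and Segal [11]. The comparison of nearby saddle points in (7) follows their argument.

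Our other ingredients are also known. The one-point estimator and the shrunken domain are from Flaxman, Kalai, and McMahan [8]. The exponents $4$ and $3$ are the usual ones for that estimator [8, 1]. Perturbed gradient queries are studied in [7]. The random level $J$ is randomized multilevel Monte Carlo [14, 3], which Asi et al. [2] apply to runs of SGD to estimate minimizers of strongly convex functions. We apply it to the saddle *value*, which converges at the required rate without strong concavity. Lemma 1 is standard duality as in [12], and Lemma 2 is a second-moment form of the bounds in [16, 13].

## Appendix B: Omitted Proofs

**Lemma 1 (Gap Bounds).** *For each $x\in\mathcal X$, some point of $\mathcal Z$ has gap $0$. If $z=(y,\lambda)\in\mathcal Z$ has $\operatorname{gap}(x,z)\le\kappa$, then*

$$\ell(x,y',\lambda)-\kappa\le V(x)\le\ell(x,y,\lambda')+\kappa\quad\text{for all }(y',\lambda')\in\mathcal Z, \tag{4}$$

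$$\|g(x,y)_-\|\le\kappa,\qquad-\kappa\le f(x,y)-V(x)\le K\kappa. \tag{5}$$

*Proof.* Duality gives $\lambda^*\ge0$ with $\max_{y'}\ell(x,y',\lambda^*)=V(x)$. Evaluating at a point where every $g_i\ge\gamma$ gives $\gamma\|\lambda^*\|_1\le\Delta$, so $\|\lambda^*\|\le K$. A best response $y^*$ has $\ell(x,y^*,\lambda')\ge V(x)$ for all $\lambda'\ge0$. Hence $(y^*,\lambda^*)$ has gap $0$, and

$$\min_{\lambda'\in\Lambda}\ell(x,y,\lambda')\le V(x)\le\max_{y'\in\mathcal Y}\ell(x,y',\lambda).$$

The two ends differ by at most $\kappa$, which proves (4).

Put $\nu=\|g(x,y)_-\|$. The left end above equals $f(x,y)-(K+1)\nu$. Therefore

$$V(x)-\kappa\le f(x,y)-(K+1)\nu\qquad\text{and}\qquad f(x,y)-K\nu\le\ell(x,y,\lambda^*)\le V(x).$$

Together these give $\nu\le\kappa$, and then the rest of (5). ∎

The next lemma serves both loops. We write $\mathbb E_s$ for expectation given the history before step $s$.

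**Lemma 2 (Regret).** *Let $\mathcal C\ni0$ be compact and convex, with diameter at most $D$. Let $w_1\in\mathcal C$ and $w_{s+1}=\Pi_{\mathcal C}[w_s-\eta_s\hat h_s]$, where $\mathbb E_s\hat h_s=h_s$, $\mathbb E_s\|\hat h_s\|^2\le M^2$, and $\eta_s=D/(M\sqrt s)$. Then*

$$R\doteq\max_{w\in\mathcal C}\frac1N\sum_{s=1}^N\langle h_s,w_s-w\rangle\qquad\text{satisfies}\qquad\|\max(R,0)\|_{L^2}\le\frac{5MD}{\sqrt N}.$$

*Proof.* Put $b_s=\langle h_s,w_s\rangle-\langle\hat h_s,w_{s+1}\rangle$. For every $w\in\mathcal C$,

$$\sum_s\langle h_s,w_s-w\rangle=\sum_s\langle\hat h_s,w_{s+1}-w\rangle+\sum_sb_s+\Big\langle\sum_s(\hat h_s-h_s),\,w\Big\rangle .$$

We bound the three terms uniformly in $w$.

The optimality condition for the projection gives $2\eta_s\langle\hat h_s,w_{s+1}-w\rangle\le\|w_s-w\|^2-\|w_{s+1}-w\|^2$. Summing by parts, the first term is at most $D^2/(2\eta_N)=\frac12MD\sqrt N$.

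Next, $\mathbb E_sb_s=\mathbb E_s\langle\hat h_s,w_s-w_{s+1}\rangle\le\eta_sM^2$, so $\sum_s\mathbb E_sb_s\le2MD\sqrt N$. The martingale differences $b_s-\mathbb E_sb_s$ have second moment at most $\mathbb E\langle\hat h_s,w_{s+1}\rangle^2\le M^2D^2$. Their sum therefore has $L^2$ norm at most $MD\sqrt N$.

The third term is at most $D\|\sum_s(\hat h_s-h_s)\|$, whose $L^2$ norm is likewise at most $MD\sqrt N$. Adding these bounds proves the lemma. ∎

We now show that both versions of $G$ estimate $\nabla W$, for the function $W$ in (2).

**Lemma 3 (Nested Estimator).** *There is a constant $C$ such that, for all $x\in\mathcal X_r$, the nested estimator satisfies*

$$\|\mathbb EG(x)-\nabla W(x)\|\le\frac{Cn}r\,2^{-k/2},\qquad\mathbb E\|G(x)\|^2\le12(k+1)\frac{C^2n^2}{r^2}.$$

*It uses at most $5(k+1)$ gradient evaluations in expectation.*

*Proof.* Fix $x'\in\mathcal X$, and let $z_s=(y_s,\lambda_s)$ be the iterates of $\operatorname{SGDA}(x',2^j)$, with mean $\bar z$. Since $\ell$ is concave in $y$ and affine in $\lambda$, every $z=(y,\lambda)\in\mathcal Z$ satisfies

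$$\ell(x',y,\lambda_s)-\ell(x',y_s,\lambda)\le\langle h_s,z_s-z\rangle,\qquad h_s=(-\nabla_y\ell,\nabla_\lambda\ell)(x',z_s).$$

Averaging over $s$ and using Jensen's inequality and Lemma 2, we get

$$\|\operatorname{gap}(x',\bar z)\|_{L^2}\le5\sigma D\,2^{-j/2}. \tag{6}$$

By (4), $|\ell(x',\bar z)-V(x')|\le\operatorname{gap}(x',\bar z)$. Given $\bar z$, the variable $v_j(x')$ averages $2^j$ independent samples with mean $\ell(x',\bar z)$ and bounded variance. Hence, for a constant $C\ge\Delta$,

$$\|v_j(x')-V(x')\|_{L^2}\le C\,2^{-j/2}\qquad\text{for all }j\ge-1 .$$

In particular, $\mathbb E(v_j-v_{j-1})^2\le(1+\sqrt2)^2C^22^{-j}\le6C^22^{-j}$.

Let $\hat V=(v_J-v_{J-1})/p_J$, evaluated at $x'$. Its mean telescopes to $\mathbb Ev_k$, and $p_j\ge2^{-j-1}$. Therefore

$$|\mathbb E\hat V-V(x')|\le C2^{-k/2},\qquad\mathbb E\hat V^2=\sum_{j=0}^k\frac{\mathbb E(v_j-v_{j-1})^2}{p_j}\le12(k+1)C^2 .$$

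Apply this conditionally on $u$, with $x'=x+ru$. Since $G=\frac nr\hat Vu$, the two bounds follow from (2). Finally, $v_j$ costs $3\cdot2^j$ evaluations, so $G$ costs at most $5\cdot2^J$, and $\mathbb E\,2^J\le k+1$. ∎

The last lemma is needed only for the oracle variant. It shows that the error seen in Example 1 is small on average.

**Lemma 4 (Oracle Estimator).** *Let $0<\beta\le1$ and $\kappa=\beta^{m+d+4}$. With any $\kappa$-saddle-point oracle, $\|\mathbb EG(x)-\nabla W(x)\|=O(\beta/r)$ uniformly over $x\in\mathcal X_r$.*

*Proof.* Suppose $(y,\lambda)$ and $(y',\lambda')$ have gap at most $\kappa$ at $a\in\mathcal X$ and $a'\in\mathcal X$, respectively. Applying (4) at both points gives

$$\ell(a',y,\lambda')-\ell(a,y,\lambda')-2\kappa\ \le\ V(a')-V(a)\ \le\ \ell(a',y',\lambda)-\ell(a,y',\lambda)+2\kappa. \tag{7}$$

The same inequality for points of gap $0$ shows that $V$ is Lipschitz on $\mathcal X$.

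Fix a unit vector $e$ and a chord of the ball $x+r\mathbb B$ parallel to $e$. Parameterize the chord by arclength $t$, and view $V$, $z$, and $\ell$ as functions of $t$. Let $V'$ be the right derivative, and put

$$E(t)=|\partial_t\ell(t,z(t))-V'(t)|,$$

where $\partial_t$ acts on the first argument. This error is uniformly bounded.

The vectors $(t,z(t),V'(t))$ lie in a bounded subset of $\mathbb R^{m+d+2}$. Sort the points $t$ into $O(\beta^{-m-d-2})$ classes, according to which cell of a grid of mesh $\beta$ contains this vector.

Suppose the class of $t$ contains some $t'$ with $|t'-t|\ge\kappa/\beta$. Apply (7) to these two points and divide by $t'-t$. Both outer terms are within $O(\beta)$ of $\partial_t\ell(t,z(t))$, because $\nabla_x\ell$ is Lipschitz on $\mathcal X\times\mathcal Z$. By convexity, the middle term lies between $V'(t)$ and $V'(t')$, and so within $\beta$ of $V'(t)$. Thus $E(t)=O(\beta)$.

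Otherwise the class of $t$ lies in an interval of length $2\kappa/\beta$. All such classes together have measure $O(\beta^{-m-d-2}\kappa/\beta)=O(\beta)$.

So $\int E(t)\,dt=O(\beta)$ on every chord. By Fubini's theorem, the mean of $E$ over the ball is $O(\beta/r)$. By (2), this mean bounds $|\langle e,\mathbb EG(x)-\nabla W(x)\rangle|$, and $e$ was arbitrary. ∎

**Proof of Theorem 3.1.**

*Parameters.* Take $r=\rho\alpha/(6\Delta)$. We arrange that

$$\|\mathbb EG(x)-\nabla W(x)\|\le\frac\alpha{6D}\quad\text{and}\quad\mathbb E\|G(x)\|^2\le M^2\qquad\text{for all }x\in\mathcal X_r. \tag{8}$$

For the nested variant, take the least $k\ge0$ with $Cn2^{-k/2}/r\le\alpha/(6D)$. Then $k=\tilde O(1)$, and Lemma 3 gives (8) with $M^2=12(k+1)C^2n^2/r^2=\tilde O(\alpha^{-2})$. For the oracle variant, Lemma 4 with $\beta=c\alpha^2$ and $c$ small gives the bias bound, and Assumption 1 gives $M=O(1)$.

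*Smoothing error.* The function $W$ inherits convexity, and $\mu$-strong convexity, from $V$. Jensen's inequality gives $V\le W$. Let $w$ minimize $W$ on $\mathcal X_r$, and let $x^*$ minimize $V$ on $\mathcal X$. For $u\in\mathbb B$, the point $(1-r/\rho)x^*+ru$ is a convex combination of $x^*$ and $\rho u\in\mathcal X$. Hence

$$W(w)\le W\big((1-r/\rho)x^*\big)\le V^*+r\Delta/\rho=V^*+\alpha/6 .$$

*The leader.* Put $h_t=\mathbb E_tG(x_t)$, and let $\mu=0$ if $V$ is only assumed convex. By (8),

$$W(x_t)-W(w)\le\langle h_t,x_t-w\rangle-\tfrac\mu2\|x_t-w\|^2+\alpha/6 .$$

Averaging over $t$ gives $\mathbb EV(\bar x)\le V^*+\alpha/3+S$, where

$$S\doteq\frac1T\sum_{t=1}^T\mathbb E\Big[\langle h_t,x_t-w\rangle-\tfrac\mu2\|x_t-w\|^2\Big].$$

If $\mu=0$, take $\eta_t=D/(M\sqrt t)$. Lemma 2 gives $S\le5MD/\sqrt T$.

If $\mu>0$, take $\eta_t=1/(\mu t)$ and put $a_t=\mathbb E\|x_t-w\|^2$. Projections are non-expansive, so $a_{t+1}\le a_t-2\eta_t\mathbb E\langle h_t,x_t-w\rangle+\eta_t^2M^2$. Hence

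$$S\le\frac1T\sum_{t=1}^T\Big[\frac\mu2\big((t-1)a_t-t\,a_{t+1}\big)+\frac{M^2}{2\mu t}\Big]\le\frac{M^2(1+\ln T)}{2\mu T}.$$

So $S\le\alpha/6$ for some $T=O(M^2/\alpha^2)$ in the convex case, and for some $T=\tilde O(M^2/\alpha)$ in the strongly convex case. With this $T$, we have $\mathbb EV(\bar x)\le V^*+\alpha/2$.

*The follower.* The final pair $(\bar y,\bar\lambda)$ has expected gap at most $\delta/(2K+2)$ at $\bar x$. For the oracle variant this holds by hypothesis. For the nested variant it follows from (6), with $N$ a power of two of order $\delta^{-2}$. Taking expectations in (5) gives

$$\mathbb E\|g(\bar x,\bar y)_-\|\le\delta,\qquad\mathbb EV(\bar x)-\delta\le\mathbb Ef(\bar x,\bar y)\le\mathbb EV(\bar x)+\delta/2\le V^*+\varepsilon+\delta .$$

Thus $(\bar x,\bar y)$ is an $(\varepsilon+\delta,\delta)$-SE in expectation.

*Cost.* The nested variant makes at most $5(k+1)T+N$ gradient evaluations in expectation. The oracle variant makes $T$ gradient evaluations and $T+1$ oracle calls. Substituting $M^2=\tilde O(\alpha^{-2})$ and $M^2=O(1)$, respectively, gives the stated counts. ∎

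**Remark 1.** The cost of the nested variant depends only on the levels $J_1,\dots,J_T$. Draw them in advance, and redraw until $\sum_t2^{J_t}\le2(k+1)T$. By Markov's inequality this event has probability at least $\frac12$, so conditioning on it at most doubles the expectation of $V(\bar x)-V^*\ge0$. Running the leader's loop with $\alpha/2$ in place of $\alpha$ then gives the same guarantee, and the cost bounds hold on every run.
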